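# On the limits of eigenvalue-based confidence intervals for eigenvectors and precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the eigenvector entries of a $p\times p$ covariance matrix can be obtained by enclosing the eigenvalues of the matrix and of a minor within $\pm\varepsilon$ and applying the eigenvalue-eigenvector identity. For a leading eigenvalue with gap $g$, the interval for a squared entry has length $O(p\varepsilon/g)$, which is $p$ times the Davis–Kahan bound. We show that in the worst case this factor cannot be removed, even by enclosing the eigenvalues of all principal submatrices and imposing orthonormality exactly. Suppose that $p$ is large and that $g$ and $p\varepsilon/g$ are at most $p^{-\theta}$, for a fixed $\theta>0$. We construct two covariance matrices with spectrum in $[1,2]$ whose principal submatrices all have the same eigenvalues up to $\varepsilon$, while a squared entry of the leading eigenvector differs by order $p\varepsilon/g$. For covariance matrices with eigenvalues at least one, the same information determines the diagonal of the precision matrix to order $\min(1,p\varepsilon)$, and the absolute off-diagonal entries to order $\min(1,\sqrt{p\varepsilon})$. We prove that both worst-case rates are sharp up to a factor $p^{o(1)}$. These lower bounds concern methods based on eigenvalue enclosures, not arbitrary statistical procedures.

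**Keywords:** confidence intervals, eigenvalue-eigenvector identity, precision matrix, principal submatrices, lower bounds

## 1 Introduction

The eigenvector entries of a covariance matrix $\Sigma$ are the loadings of principal component analysis, and interpreting them calls for error bars. Popordanoska et al. (2022) derive such error bars from eigenvalues. Given an estimate with $\|\hat\Sigma-\Sigma\|_2\le\varepsilon$, they enclose the eigenvalues of $\Sigma$ and of its minors by Weyl's theorem. They then evaluate the eigenvalue-eigenvector identity in interval arithmetic and tighten the result by orthonormality. They report that the method needs exponentially many samples in practice, and they leave open how much further the intervals can be tightened.

The same enclosures yield intervals for the precision matrix $\Theta=\Sigma^{-1}$, whose zeros mark the vanishing partial correlations. Here the authors find that a direct norm bound does better. This raises the question of whether the route through eigenvalues is inherently weaker or has only not been optimized.

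There appears to be much room for optimization. Weyl's theorem applies with the same $\varepsilon$ to every principal submatrix $\Sigma_S$. It therefore gives $d(\Sigma,\hat\Sigma)\le\varepsilon$, where
$$
d(A,B)=\max_{\emptyset\ne S\subseteq\{1,\dots,p\}}\ \max_{r\le|S|}\ |\lambda_r(A_S)-\lambda_r(B_S)|.
$$
If $d(A,B)=0$, then $A$ and $B$ agree up to changing the signs of the variables (Engel and Schneider, 1980). One might therefore hope that $d$ controls eigenvectors and inverses as well as the spectral norm does. We show that, in the worst case, these $2^p-1$ spectra are hardly more informative than two or four of them.

After reviewing related work, we construct in Section 3 a family of matrices whose principal submatrices can all be analyzed at once. The next two sections contain the results.

1. We prove that the worst-case uncertainty in a squared entry of the leading eigenvector has order exactly $p\varepsilon/g$. This holds for $I\preceq\Sigma\preceq2I$ when the gap $g$ and the ratio $p\varepsilon/g$ are at most $p^{-\theta}$. In this range the interval of Popordanoska et al. is already optimal up to a constant. With the usual radius $\varepsilon\asymp\sqrt{p/n}$, its sample complexity has the factor $p^3$ where the Davis–Kahan bound has $p$.
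2. For $\Sigma\succeq I$, we determine the worst-case uncertainty in the absolute entries of $\Theta$ up to a factor $p^{o(1)}$. When the condition number is unrestricted and $\varepsilon=p^{-\alpha}$, we show that the uncertainty in an absolute partial correlation tends to zero for $\alpha>1$ and stays bounded away from zero for $\alpha<1$.

Throughout, eigenvalues are in decreasing order and $V_{ij}$ is the $j$th entry of the $i$th unit eigenvector. The minor $M_j$ omits row and column $j$. A prime marks the corresponding quantity for a second matrix $\Sigma'$. The letter $C$ denotes absolute constants, which may change from line to line. We write
$$
E_p=\exp\big(C\sqrt{\log p\,\log\log p}\big)=p^{o(1)},
$$
with $C$ sufficiently large.

## 2 Related work

Our question touches perturbation bounds for eigenvectors, the recovery of a matrix from its submatrices, and cospectrality in graphs.

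If $\|\Sigma-\Sigma'\|_2\le\varepsilon$ and the leading eigenvalue of $\Sigma$ has gap $g$, then $|V_{11}^2-V_{11}'^2|\le2\varepsilon/g$ (Davis and Kahan, 1970; Yu et al., 2015). If both matrices dominate $I$, then also $\|\Theta-\Theta'\|_2\le\varepsilon$. Rigorous eigenvector enclosures for interval matrices are given by Castelli and Lessard (2011) and Hartman et al. (2019). All of these start from information on the matrix itself. Statistical lower bounds for linear functionals of eigenvectors appear in Koltchinskii et al. (2020) and Agterberg (2023). Those bounds apply to every procedure, so they do not measure what is lost by passing through eigenvalues.

The eigenvalue-eigenvector identity is surveyed by Denton et al. (2022). The related reconstruction of a Jacobi matrix from two spectra was studied by Hochstadt (1974) and Hald (1976). Rising et al. (2015) recover a symmetric matrix from its exact principal minors. Urschel et al. (2017) allow noisy minors, assuming a lower bound on the non-zero entries. From this literature we take the observation that the sign of a cycle affects only the submatrices containing the whole cycle. We are not aware of earlier sharp bounds in terms of $d$.

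Two vertices of a graph are cospectral if deleting either one leaves the same spectrum. Every eigenvector of a simple eigenvalue then has the same absolute value at both (see Godsil and Smith, 2017). Our main example shows how unstable this fact is, even if the two vertices remain nearly cospectral after deleting any set of other vertices. Its analysis uses the standard expansion of a resolvent over walks, as in Anderson (1958).

## 3 Bounding the perturbation of all principal submatrices

### 3.1 Layered matrices

Fix an even integer $k\ge2$ such that $q:=p^{1/(k-1)}\ge10$, and put
$$
N=\Big\lfloor\frac{p-2}{k}\Big\rfloor,\quad L=2kq,\quad \Phi=3(1+\log p),\quad t=\frac1{4\Phi},\quad \tau=\frac{\Phi^{-k}}{L\,(k-1)!}.
$$
Since $p\ge10^{k-1}$, we have
$$
N\ge\frac p{2k},\qquad k\le\Phi,\qquad q^{-1}(\log p)^{-Ck}\le\tau\le\frac12. \tag{1}
$$

**Definition 1** (Layered matrix). Partition the coordinates into classes, with $N_l$ coordinates in class $l$. Let the $l$th column of $U$ be $N_l^{-1/2}$ times the indicator of class $l$. A layered matrix has the form $D+UWU^T$, where $D=\operatorname{diag}(m_j)$ and $W$ is symmetric with zero diagonal. We call $m_j$ the level of coordinate $j$, and we view $W$ as a weighted graph on the classes.

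Split the coordinates $3,\dots,p$ into $k$ classes, called layers, of sizes $N_l\ge N$. Layer $l\in\{1,\dots,k\}$ has the levels
$$
4(k+l)+a/N_l,\qquad a=0,\dots,N_l-1.
$$
Consecutive layers are joined by an edge of weight $t$. The one exception is the edge between layers $k/2$ and $k/2+1$, which we call the *link* and which has weight $s\in[-t,t]$. We complete this graph in two ways.

- **The path $P_s(\beta)$, for $\beta\in\{0,L\}$.** Coordinate 1 forms class $0$, has level $\beta$, and is joined to layer 1 with weight $t$. Coordinate 2 forms class $k+1$, has level $2L$, and is joined to layer $k$ with weight $t$.
- **The cycles $Q_s^\pm$.** There is a single additional coordinate, with level $L$. It is joined to layer 1 with weight $t/\sqrt2$ and to layer $k$ with weight $\pm t/\sqrt2$.

In each case $\|W\|_2\le2t\le1/6$.

### 3.2 The effect of the link

The first lemma shows that the link has very little effect on any eigenvalue, except possibly the one near level $0$.

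**Lemma 1.** *Fix an index set, and let $B_s$ be the corresponding principal submatrix of $P_s(0)$, $P_s(L)$ or $Q_s^\pm$. For each coordinate $j$ of $B_s$, lying in class $i$, the window*
$$
I_j=\Big[m_j-\frac1{3N_i},\ m_j+\frac1{3N_i}\Big]
$$
*contains exactly one eigenvalue $\mu_j(s)$ of $B_s$. These eigenvalues are simple and exhaust the spectrum. If $m_j\neq0$, then*
$$
|\mu_j(s)-\mu_j(0)|\le
\begin{cases}
8\Phi s^2/N&\text{for the paths},\\
\max\{8\Phi s^2,\ 4\tau|s|\}/N&\text{for the cycles}.
\end{cases}
$$

*Proof.* Fix $j$ and $\lambda\in I_j$. Let $\tilde B,\tilde D,\tilde U$ be the restrictions to the coordinates of $B_s$ other than $j$. The matrix $F=\tilde U^T(\tilde D-\lambda)^{-1}\tilde U$ is diagonal. Its entry $f_l$ is $N_l^{-1}\sum(m-\lambda)^{-1}$, summed over the remaining levels $m$ of class $l$. We have
$$
|f_i|\le2\sum_{a=1}^{N_i}\frac1{a-1/3}\le\Phi,\qquad |f_l|\le1\quad(l\ne i).
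$$
The spacing of the classes, together with $L\ge20k$, gives two sharper bounds:
$$
|f_l|\le\frac1{2|l-i|}\quad\text{if $i$ and $l$ are distinct layers}, \tag{2}
$$
$$
|f_l|\le\frac2L\quad\text{if one of $i,l$ is a layer and the other has level $L$ or $2L$}. \tag{3}
$$

Since $\|FW\|_2\le2t\Phi=1/2$, the determinant $\det(\tilde B-\lambda)=\det(\tilde D-\lambda)\det(I+FW)$ is non-zero. The off-diagonal part of column $j$ is $b=N_i^{-1/2}\tilde UWe_i$. By the Schur complement formula, $\lambda$ is an eigenvalue of $B_s$ exactly when $m_j-\lambda+\sigma_s(\lambda)=0$, where
$$
\sigma_s(\lambda)=-b^T(\tilde B-\lambda)^{-1}b=\frac1{N_i}\sum_{r\ge2}\big[W(-FW)^{r-1}\big]_{ii}. \tag{4}
$$
The second equality uses $\tilde U^T(\tilde B-\lambda)^{-1}\tilde U=F(I+WF)^{-1}$.

The $r$th term of (4) is a sum over closed walks of length $r$ from class $i$. A walk contributes the product of its $r$ edge weights and of a factor $-f_l$ for each of its $r-1$ intermediate visits. There are at most $2^r$ such walks, each contributes at most $t^r\Phi^{r-1}$ in absolute value, and
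$$
\sum_{r\ge2}2^rt^r\Phi^{r-1}=2t. \tag{5}
$$
Hence $|\sigma_s|\le2t/N_i<1/(3N_i)$ on $I_j$. Moreover $\sigma_s$ is non-increasing there, since its derivative is $-b^T(\tilde B-\lambda)^{-2}b$. The function $m_j-\lambda+\sigma_s(\lambda)$ thus changes sign on $I_j$ and has slope at most $-1$. The windows are disjoint, so the first two claims follow. The bound on the slope also gives
$$
|\mu_j(s)-\mu_j(0)|\le\sup_{I_j}|\sigma_s-\sigma_0|.
$$

Only walks that use the link contribute to $\sigma_s-\sigma_0$. Suppose that each of them contributes at most $\zeta\,t^r\Phi^{r-1}$. Then (5) bounds the difference by $2t\zeta/N_i$. It remains to find $\zeta$.

*Class $i$ is a layer.* A walk that uses the link at least twice gains the factor $(s/t)^2$. On a path, no closed walk uses the link exactly once. On a cycle, such a walk visits every class. By (2) and (3) it gains the factor
$$
\frac{|s|}t\,\Phi^{-k}\,\frac2L\,\frac{2^{-(k-1)}}{(i-1)!\,(k-i)!}\le\frac{2\tau|s|}t .
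$$
Since $N_i\ge N$ and $2/t=8\Phi$, the stated bounds follow.

*Class $i$ is a single coordinate with level $L$ or $2L$.* The walk makes at least $k/2$ visits to layers before it first uses the link, and at least $k/2$ after it last uses it. By (3) and the identity $(L/2)^{k-1}=k^{k-1}p$, these visits gain the factor
$$
\Big(\frac2{L\Phi}\Big)^k\le\frac{2\tau}N\le\frac1N .
$$
The link gives a further factor $(s/t)^2$ if it is used at least twice, and $|s|/t$ if it is used once. The same bounds follow. $\square$

The second lemma shows that the link nevertheless transmits a signal from one end of the path to the other, with no factor $1/N$. Put $K=3k(40e)^k$.

**Lemma 2.** *Let $\lambda\in[-2,1/3]$, and suppose that $(P_s(\beta)-\lambda)x$ vanishes outside coordinate 1. Put $y=U^Tx$, and let $c_l$ be the weight of the edge between classes $l-1$ and $l$. Then*
$$
y_l=-\gamma_lc_l\,y_{l-1}\qquad(1\le l\le k+1)
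$$
*for some $\gamma_l\in(0,1]$, and $|x_2|\ge\tau|s|\,|x_1|/K$.*

*Proof.* For a coordinate $j$ in class $l\ge1$,
$$
(m_j-\lambda)x_j=-N_l^{-1/2}(Wy)_l. \tag{6}
$$
Therefore $y_l=-f_l(Wy)_l$, where $f_l$ is now the average of $(m_j-\lambda)^{-1}$ over the whole class. We have $1/(10k)\le f_l\le1/3$ for the layers, and $1/(3L)\le f_{k+1}\le1/3$. Downward induction gives the recursion, with
$$
\gamma_{k+1}=f_{k+1},\qquad \gamma_l=\frac{f_l}{1-f_l\gamma_{l+1}c_{l+1}^2}\in[f_l,1].
$$
Finally, $y_0=x_1$ and $y_{k+1}=x_2$, so
$$
|x_2|\ge\frac{|s|\,t^k}{3L(10k)^k}\,|x_1|=\frac{(k-1)!}{3(40k)^k}\,\tau|s|\,|x_1| .
$$
The inequality $k!\ge(k/e)^k$ completes the proof. $\square$

### 3.3 Two matrices with nearly equal principal spectra

Let $R$ act as $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ on coordinates 1 and 2, and as the identity elsewhere. Define
$$
A_s=R\,P_s(0)\,R .
$$
After this change of basis, a principal submatrix has an eigenvalue near $0$ only if it contains both coordinates 1 and 2. This is the eigenvalue that Lemma 1 does not control, and in exactly these submatrices the sign of $s$ has no effect on the spectrum.

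**Proposition 1.** *If $0<\delta\le\tau/(2\Phi)$, then $d(A_\delta,A_{-\delta})\le8\tau\delta/N$.*

*Proof.* Let $J$ be the diagonal matrix equal to $1$ on classes $0,\dots,k/2$ and to $-1$ on the others. Then
$$
P_{-s}(0)=J\,P_s(0)\,J. \tag{7}
$$
If $S$ contains both or neither of the coordinates 1 and 2, then $(A_s)_S$ is orthogonally similar to $(P_s(0))_S$. By (7), its spectrum is the same for $s=\delta$ and $s=-\delta$.

If $S$ contains exactly one of them, then $(A_s)_S$ is a principal submatrix of $Q_s^+$ or $Q_s^-$, and it has no level $0$. The assumption on $\delta$ gives $\delta\le t$ and $8\Phi\delta^2\le4\tau\delta$. So Lemma 1 yields, for paths and cycles alike,
$$
|\mu_j(s)-\mu_j(s')|\le8\tau\delta/N\qquad(s,s'\in[-\delta,\delta],\ m_j\neq0). \tag{8}
$$
The $\mu_j(s)$ are ordered like the levels, which proves the claim. $\square$

## 4 Bounding the length of the eigenvector intervals

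For a simple leading eigenvalue, the eigenvalue-eigenvector identity (Denton et al., 2022) reads
$$
V_{11}^2=\prod_{r=1}^{p-1}\frac{\lambda_1(\Sigma)-\lambda_r(M_1)}{\lambda_1(\Sigma)-\lambda_{r+1}(\Sigma)}. \tag{9}
$$
We first record the elementary upper bound that it implies.

**Proposition 2.** *If $d(\Sigma,\Sigma')\le\varepsilon$ and both leading eigenvalues have gap at least $g$, then $|V_{11}^2-V_{11}'^2|\le4p\varepsilon/g$. If the leading eigenvalue of $\hat\Sigma$ has gap $\hat g$, the interval for $V_{11}^2$ in Proposition 1 of Popordanoska et al. (2022) has length at most $20p\varepsilon/\hat g$.*

*Proof.* By interlacing, each factor $u/v$ of (9) lies in $[0,1]$, and $v\ge g$. Both $u$ and $v$ change by at most $2\varepsilon$, so the factor changes by at most $4\varepsilon/g$. Summing these changes proves the first claim.

The endpoints of the interval replace each factor for $\hat\Sigma$ by $(u-2\varepsilon)_+/(v+2\varepsilon)$ and by $(u+2\varepsilon)/(v-2\varepsilon)$. If $8p\varepsilon\le\hat g$, these differ from $u/v$ by at most $4\varepsilon/\hat g$ and $8\varepsilon/\hat g$. The length is then at most
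$$
4p\varepsilon/\hat g+(1+8\varepsilon/\hat g)^p-1\le20p\varepsilon/\hat g.
$$
Otherwise the claim holds because the interval lies in $[0,1]$. $\square$

Popordanoska et al. also use signs. Let $\Delta_{ij}(\Sigma)$ be the distance from $\lambda_i(\Sigma)$ to the spectrum of $M_j$. Their Proposition 1 gives a positive lower bound on $V_{ij}^2$ exactly when $\Delta_{ij}(\hat\Sigma)>2\varepsilon$, and they then give $V_{ij}$ the sign of $\hat V_{ij}$. Our lower bound allows for this information.

**Definition 2** ($\varepsilon$-pair). Let $\mathcal C(p,g)$ be the set of $p\times p$ matrices with $I\preceq\Sigma\preceq2I$ and $\lambda_1(\Sigma)-\lambda_2(\Sigma)\ge g$. Two matrices $\Sigma,\Sigma'$ form an $\varepsilon$-pair if $d(\Sigma,\Sigma')\le\varepsilon$ and their eigenvectors can be chosen so that $V_{ij}V'_{ij}>0$ whenever $\Delta_{ij}(\Sigma)>\varepsilon$. The discrepancy of the pair is $|V_{11}^2-V_{11}'^2|$.

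**Theorem 1** (Lower bound for eigenvector entries). *For every $\theta>0$ there are $c_\theta,g_\theta>0$ such that the following hold for all sufficiently large $p$.*

*(a) If $g\le p^{-\theta}$ and $p\varepsilon/g\le p^{-\theta}$, then $\mathcal C(p,g)$ contains an $\varepsilon$-pair with discrepancy at least $c_\theta\,p\varepsilon/g$.*

*(b) If $g\le1/E_p$, then for every $\varepsilon>0$ the set $\mathcal C(p,g)$ contains an $\varepsilon$-pair with discrepancy at least $\min\{1,p\varepsilon/g\}/E_p$.*

*(c) If $\varepsilon$ is sufficiently small in terms of $p$ and $\theta$, then $\mathcal C(p,g_\theta)$ contains an $\varepsilon$-pair with discrepancy at least $p^{1-\theta}\varepsilon$.*

*Proof.* Let $k$ and $q$ be as in Section 3.1, and let $g\le1/(2q)$. We construct an $\varepsilon$-pair in $\mathcal C(p,g)$ with discrepancy at least
$$
C^{-k}\min\big\{p\varepsilon/g,\ q^{-2}(\log p)^{-Ck}\big\}, \tag{10}
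$$
and choose $k$ at the end. Define $\delta$ by $\tau\delta=\min\{p\varepsilon/(8g),\ \tau^2/(2\Phi)\}$, and put
$$
\Sigma=2I-\frac g{4k}(A_\delta+I),\qquad \Sigma'=2I-\frac g{4k}(A_{-\delta}+I).
$$

*The spectra.* By Lemma 1, the spectrum of $A_s+I$ lies in $(0,3L]$, and its two smallest eigenvalues are at least $4k$ apart. Since $3Lg/(4k)\le3/4$, both matrices belong to $\mathcal C(p,g)$. By (1),
$$
\frac g{4k}\cdot\frac{16\tau\delta}N\le\varepsilon. \tag{11}
$$
Proposition 1 therefore gives $d(\Sigma,\Sigma')\le\varepsilon$.

*The discrepancy.* Let $x$ be a unit eigenvector of $P_s(0)$ for its smallest eigenvalue $\lambda\in[-1/3,1/3]$. We have $\|(D-\lambda)x\|\le\|W\|_2\le1/6$, and $m_j-\lambda\ge11$ for $j\neq1$. Hence
$$
\sum_{j\ne1}x_j^2\le66^{-2}. \tag{12}
$$
Take $s=\delta$. By (7), the leading eigenvectors of $\Sigma$ and $\Sigma'$ are $Rx$ and $RJx$, whose first entries are $(x_1\pm x_2)/\sqrt2$. By Lemma 2 and (12), the discrepancy is
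$$
2|x_1x_2|\ge2x_1^2\,\tau\delta/K\ge\tau\delta/K.
$$
Together with (1), this gives (10).

*The signs.* The eigenvalues of $A_s$ are simple, so we may choose its unit eigenvectors continuously in $s\in[-\delta,\delta]$. An entry that never vanishes has the same sign at both ends. Suppose instead that entry $j$ of some eigenvector vanishes at some $s_0$. By (11), it suffices to show that at $s=\delta$ the corresponding eigenvalue is within $16\tau\delta/N$ of the spectrum of the $j$th minor of $A_\delta$.

Assume first that the eigenvalue is not the smallest. At $s_0$ it is also an eigenvalue of the minor, and it lies outside the window of level $0$. By (8), the eigenvalue of the matrix and that of the minor each move by at most $8\tau\delta/N$ between $s_0$ and $\delta$. This gives the required bound.

Now consider the smallest eigenvalue $\lambda$, with eigenvector $Rx$. By (12), its first two entries never vanish. By Lemma 2, $y_l\ne0$ for $1\le l\le k/2$. Hence $(Wy)_l\ne0$, and by (6) the entries in these layers never vanish either. So $j$ lies in a layer $l>k/2$.

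At $s=\delta$, Lemma 2 gives $|y_{l'}|\le\delta$ for every $l'>k/2$, and therefore $|(Wy)_l|\le2\delta$. We use the eigenvector with its $j$th entry removed as a test vector for the minor. By (6) and (12), the smallest eigenvalue of the minor exceeds $\lambda$ by at most
$$
\frac{x_j^2(m_j-\lambda)}{1-x_j^2}\le\frac{2\,(Wy)_l^2}{N(m_j-\lambda)}\le\frac{\delta^2}N\le\frac{\tau\delta}N .
$$
It is at least $\lambda$ by interlacing. Thus $\Sigma,\Sigma'$ form an $\varepsilon$-pair.

*The choice of $k$.* For (a), fix an even $k$ with $1/(k-1)\le\theta/3$. For large $p$ we have $q\ge10$ and $p^{-\theta}\le1/(2q)$, and the second term of the minimum in (10) exceeds $p^{-\theta}$.

For (b), take an even integer nearest to $\sqrt{\log p/\log\log p}$. Then $q$, $C^k$ and $(\log p)^{Ck}$ are all $\exp(O(\sqrt{\log p\log\log p}))$.

For (c), let $C$ be the constant in (10), and choose $g_\theta\le1/40$ with $\log C/\log(1/(2g_\theta))\le\theta/2$. Take the smallest even $k$ for which $q\le1/(2g_\theta)$. For large $p$ we have $q\ge10$ and $C^{-k}\ge C^{-3}p^{-\theta/2}\ge p^{-\theta}$. For small $\varepsilon$, the minimum in (10) is its first term. $\square$

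Part (a) matches Proposition 2 up to a constant. Part (b), with $\varepsilon=g/p$, rules out every dimension-free bound of the form $C(\varepsilon/g)^\gamma$ with $\gamma>0$. Part (c) shows that a polynomial loss persists at a constant gap.

### 4.1 Orthonormality constraints

Call $\Sigma$ *compatible* with $(\hat\Sigma,\varepsilon)$ if $d(\Sigma,\hat\Sigma)\le\varepsilon$ and its eigenvectors can be chosen so that $V_{ij}\hat V_{ij}>0$ whenever $\Delta_{ij}(\hat\Sigma)>2\varepsilon$. A *spectral interval* is an interval that contains $V_{11}^2$ for every compatible covariance matrix with a simple leading eigenvalue.

The eigenvectors of a compatible matrix are exactly orthonormal. Consequently, any correct deduction from the eigenvalue enclosures, these signs and orthonormality produces a spectral interval, whatever its computational cost.

**Corollary 1.** *Let $\Sigma,\Sigma'\in\mathcal C(p,g)$ form an $\varepsilon'$-pair with $\varepsilon'\le\varepsilon/2$, and suppose that $\|\hat\Sigma-\Sigma\|_2\le\varepsilon/2$. Then every spectral interval for $(\hat\Sigma,\varepsilon)$ is at least as long as the discrepancy of the pair.*

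*Proof.* By Weyl's theorem and the triangle inequality, both matrices are within $\varepsilon$ of $\hat\Sigma$ in the distance $d$. If $\Delta_{ij}(\hat\Sigma)>2\varepsilon$, then $\Delta_{ij}>\varepsilon$ on the whole segment from $\hat\Sigma$ to $\Sigma$. On this segment $\lambda_i$ is simple, by interlacing, and $V_{ij}\ne0$. Continuing the $i$th eigenvector along the segment gives $V_{ij}\hat V_{ij}>0$ for all such $j$. Definition 2 transfers these signs to $\Sigma'$. Both matrices are therefore compatible. $\square$

### 4.2 Rate of convergence

Consider $n>p$ independent Gaussian observations with $\Sigma\preceq2I$. There is an absolute constant $C_0$ such that $\|\hat\Sigma-\Sigma\|_2\le C_0\sqrt{p/n}$ with probability at least $1-2e^{-p}$ (Vershynin, 2018, Theorem 4.6.1). We take $\varepsilon_n=2C_0\sqrt{p/n}$.

We do not use the radius in Lemma 1 of Popordanoska et al. At $\Sigma=I$ that radius has order $n^{-1/2}$, whereas the spectral error has order $\sqrt{p/n}$.

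**Corollary 2.** *Fix $\theta>0$, let $p$ be sufficiently large, and let $g\le p^{-\theta}$. For every $n>p$ there is a Gaussian distribution with covariance in $\mathcal C(p,g)$ under which, with probability at least $1-2e^{-p}$, every spectral interval for $(\hat\Sigma,\varepsilon_n)$ has length at least*
$$
c_\theta\min\Big\{\frac{C_0\,p^{3/2}}{g\sqrt n},\ p^{-\theta}\Big\}.
$$
*Under every Gaussian distribution with covariance in $\mathcal C(p,g)$, the interval of Proposition 2 has length at most $Cp^{3/2}/(g\sqrt n)$ with the same probability.*

*Proof.* For the lower bound, apply Theorem 1(a) at the radius $\min\{\varepsilon_n/2,\ gp^{-1-\theta}\}$, and then Corollary 1. The upper bound is trivial if $\varepsilon_n>g/2$. Otherwise $\hat g\ge g/2$ on the event above, and Proposition 2 applies. $\square$

For a target length $w<c_\theta p^{-\theta}$, the worst-case sample size of these intervals thus has order $p^3/(gw)^2$. The Davis–Kahan bound reaches the same length with order $p/(gw)^2$ samples.

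## 5 Bounding the length of the precision matrix intervals

In this section we consider the eigenvalue enclosures alone. They do not change when the sign of a variable is reversed, so we compare the absolute values of off-diagonal entries. Write $\rho_{12}=-\Theta_{12}/\sqrt{\Theta_{11}\Theta_{22}}$ for the partial correlation. The following upper bounds use only four spectra.

**Proposition 3.** *If $\Sigma,\Sigma'\succeq I$ and $d(\Sigma,\Sigma')\le\varepsilon$, then*
$$
|\Theta_{11}-\Theta_{11}'|\le2p\varepsilon,\qquad \big||\Theta_{12}|-|\Theta'_{12}|\big|\le\sqrt{6p\varepsilon},\qquad |\rho_{12}^2-\rho_{12}'^2|\le4p\varepsilon .
$$
*Each left-hand side is also at most $1$.*

*Proof.* Let $M_{12}$ omit both coordinates 1 and 2. By interlacing, each of $\Theta_{11}=\det M_1/\det\Sigma$, $\Theta_{22}$ and $\det M_{12}/\det\Sigma$ is a product of $p$ ratios in $[0,1]$. The denominators are eigenvalues of $\Sigma$, and the numerators are eigenvalues of a minor or equal to $1$. Each ratio changes by at most $2\varepsilon$, so each product changes by at most $2p\varepsilon$. Jacobi's identity
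$$
\Theta_{12}^2=\Theta_{11}\Theta_{22}-\det M_{12}/\det\Sigma
$$
then gives the second bound. For the third, we use
$$
1-\rho_{12}^2=\frac{\det\Sigma\,\det M_{12}}{\det M_1\det M_2}.
$$
This quantity lies in $(0,1]$, and its logarithm changes by at most $4p\varepsilon$. The last claim follows from $0\prec\Theta,\Theta'\preceq I$. $\square$

**Theorem 2** (Lower bound for precision entries). *For all sufficiently large $p$ and every $\varepsilon>0$, each of the following holds for some pair with $I\preceq\Sigma,\Sigma'\preceq E_pI$ and $d(\Sigma,\Sigma')\le\varepsilon$:*

*(a) $|\Theta_{11}-\Theta'_{11}|\ge\min\{1,p\varepsilon\}/E_p$;*

*(b) $\Theta_{12}=0$ and $|\Theta'_{12}|\ge\min\{1,\sqrt{p\varepsilon}\}/E_p$.*

*If $\theta>0$ is fixed, $p$ is sufficiently large and $p\varepsilon\le p^{-\theta}$, the bound in (a) can be replaced by $c_\theta p\varepsilon$, for a pair with $I\preceq\Sigma,\Sigma'\preceq p^\theta I$.*

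*Proof.* For (a), let $\tau\delta=\min\{p\varepsilon/(16k),\ \tau^2/(2\Phi)\}$, and take $\Sigma=A_\delta+2I$ and $\Sigma'=A_{-\delta}+2I$. Their spectra lie in $[1,3L]$, and $d(\Sigma,\Sigma')\le\varepsilon$ by Proposition 1 and (1). Put $G=(P_\delta(0)+2I)^{-1}$. By (7), the entries $\Theta_{11}$ and $\Theta'_{11}$ are $(G_{11}+G_{22})/2\pm G_{12}$.

The first diagonal entry of $G^{-1}$ is $2$, so $G_{11}\ge1/2$. Lemma 2, with $\lambda=-2$ and $x=Ge_1$, now gives
$$
|\Theta_{11}-\Theta'_{11}|=2|G_{12}|\ge\tau\delta/K\ge C^{-k}\min\{p\varepsilon,\ q^{-2}(\log p)^{-Ck}\}.
$$

For (b), let $\delta=t\min\{1,\sqrt{p\varepsilon}\}$, and take $\Sigma=P_0(L)$ and $\Sigma'=P_\delta(L)$. Their spectra also lie in $[1,3L]$. Neither matrix has a level $0$, so Lemma 1 and (1) give
$$
d(\Sigma,\Sigma')\le8\Phi\delta^2/N\le k\varepsilon/\Phi\le\varepsilon.
$$
Coordinates 1 and 2 lie in different diagonal blocks of $\Sigma$, so $\Theta_{12}=0$. We have $\Theta'_{11}\ge1/L$. Lemma 2, with $\lambda=0$ and $x=\Theta'e_1$, gives
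$$
|\Theta'_{12}|\ge\frac{\tau\delta}{KL}\ge q^{-2}(\log p)^{-Ck}\min\{1,\sqrt{p\varepsilon}\}.
$$
Choosing $k$ as in Theorem 1(b) proves (a) and (b). Choosing it as in Theorem 1(a) proves the last claim. $\square$

### 5.1 Testing a partial correlation

Consider a test that rejects $\Theta_{12}=0$ only when no covariance matrix with this property satisfies the eigenvalue enclosures. If the condition number is unrestricted, such a test can miss a partial correlation close to one, although $\varepsilon$ is polynomially small.

**Theorem 3.** *Fix $0<\alpha<1$ and $0<\rho<(1-\alpha)^2/(1+4\alpha-\alpha^2)$. For all sufficiently large $p$ there are $\Sigma,\Sigma'\succeq I$ with*
$$
d(\Sigma,\Sigma')\le p^{-\alpha},\qquad \rho_{12}=0,\qquad \rho'_{12}\ge\rho .
$$

*Proof.* We use two layers spread over a long range of levels, and we redefine $N,D,U,L$ for this proof. Let
$$
N=\lfloor(p-2)/2\rfloor,\qquad h=p^{-\alpha}/2,\qquad \kappa=\frac1{2(\log N+3)}.
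$$
Each layer has the levels $2+ah$ for $0\le a<N$. If $p$ is odd, add one coordinate of level $2$ that belongs to neither layer. Let $D$ be the diagonal matrix of these $p-2$ levels. Let the two columns of $U$ be $\sqrt{\kappa h}$ times the indicators of the layers. For $s\in[0,1]$ put
$$
\Sigma_s=\begin{pmatrix}LI_2&\sqrt L\,U^T\\ \sqrt L\,U&D+sUXU^T\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
We take $\Sigma=\Sigma_0$ and $\Sigma'=\Sigma_1$, with $L$ sufficiently large for the given $p$.

*The spectra.* Fix $S$, and put $T=S\cap\{1,2\}$. Let $\Pi$ be the coordinate projection of $\mathbb R^2$ onto $T$, and let $\tilde D,\tilde U$ be the restrictions to $S\setminus T$. Eliminating $T$ from $(\Sigma_s)_S$ leaves the Schur complement
$$
H_s=\tilde D+\tilde U(sX-\Pi)\tilde U^T,
$$
which does not depend on $L$.

Let $\lambda\in2+h(\mathbb Z+\frac12)$. In each entry of the diagonal matrix $\tilde U^T(\tilde D-\lambda)^{-1}\tilde U$, the terms of either sign have total absolute value at most
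$$
\kappa\sum_{a=0}^{N-1}\frac1{a+1/2}\le\kappa(2+\log N)<\frac12.
$$
Since $\|sX-\Pi\|_2\le2$, no such $\lambda$ is an eigenvalue of $\tilde D+\xi\,\tilde U(sX-\Pi)\tilde U^T$ for any $\xi\in[0,1]$. By continuity in $\xi$, the ordered eigenvalues of $H_s$ are within $h/2$ of those of $\tilde D$. In particular $H_s\succeq\frac74I$, and $(\Sigma_s)_S$ is positive definite.

As $L\to\infty$, the inverse of $(\Sigma_s)_S$ tends to $0\oplus H_s^{-1}$. So its $|S\setminus T|$ smallest eigenvalues tend to those of $H_s$. Its other $|T|$ eigenvalues are at least $L$, by interlacing. The corresponding unit eigenvectors have norm $O(L^{-1/2})$ on $S\setminus T$, uniformly in $s$. By first-order perturbation theory, these eigenvalues change by $O(1/L)$ as $s$ runs from $0$ to $1$.

There are finitely many sets $S$. Hence $d(\Sigma_0,\Sigma_1)\le2h$ and $\Sigma_0,\Sigma_1\succeq I$ for large $L$.

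*The partial correlation.* We have $U^TD^{-1}U=\varphi I_2$, where
$$
\varphi=\kappa\sum_{a=0}^{N-1}\frac h{2+ah}\longrightarrow\frac{1-\alpha}2\qquad(p\to\infty).
$$
Eliminating coordinates $3,\dots,p$ from $\Sigma_s$ leaves $L\big(I_2-\varphi(I_2+s\varphi X)^{-1}\big)$, and $\rho_{12}$ is the correlation coefficient of this matrix. It equals $0$ for $s=0$. For $s=1$ it equals $\varphi^2/(1-\varphi-\varphi^2)$, which tends to $(1-\alpha)^2/(1+4\alpha-\alpha^2)$. $\square$

This limit is positive for every $\alpha<1$ and tends to $1$ as $\alpha\to0$. By Proposition 3, no such example exists for $\alpha>1$.

## 6 Discussion and conclusions

We have determined, up to constants or subpolynomial factors, how accurately eigenvalue enclosures for all principal submatrices locate the entries of the leading eigenvector and of the precision matrix. In the range of Theorem 1(a), the interval of Popordanoska et al. (2022) is worst-case optimal up to a constant among spectral intervals. Neither further minors nor exact orthonormality constraints remove its factor $p$. For precision entries, Theorem 2 shows that the advantage of the direct norm bound over the eigenvalue enclosures is inherent.

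The results have three limitations.

- They are worst-case statements about methods that treat eigenvalue errors as arbitrary within $\pm\varepsilon$. Tightening may help on particular matrices, and methods that use the joint distribution of the errors are not covered.
- For a constant gap, Theorem 1(c) requires a very small $\varepsilon$.
- We rule out dimension-free Hölder bounds for eigenvector entries, but not every dimension-free modulus of continuity. By Theorem 1(b), such a modulus could not decay faster than $\exp(-C\sqrt{\log(g/\varepsilon)\log\log(g/\varepsilon)})$. Whether one exists remains open.
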